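# Annealing from Uniform to a Boltzmann Machine by Covering Its Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Under perfect transitions, the cost of annealed importance sampling (AIS) is governed by the Fisher length of its path. The best path is known only for special models. We determine the optimal cost of annealing from the uniform distribution to an arbitrary binary pairwise Boltzmann machine, among paths through Boltzmann machines on the same graph. It equals the value of an explicit graph covering problem, up to a factor $O(\log^2(\Delta+2))$ in each direction, where $\Delta$ is the maximum degree. No assumption is made on the graph or the target weights. Consequently, the optimal cost can be approximated within a polylogarithmic factor in polynomial time, without performing inference. For bounded degrees and weights, geometric averages and moment averages can be polynomially worse than optimal under every schedule. In that setting, however, both are optimal up to constants among paths on which Gibbs sampling relaxes in a bounded number of sweeps.

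## 1. Introduction

AIS (Neal, 2001) estimates a partition function by moving samples along a path of distributions, and its accuracy depends heavily on that path. Gelman & Meng (1998) identified the optimal path with a geodesic of the Fisher metric, but could find it only in simple examples. Grosse, Maddison & Salakhutdinov (2013) proposed averaging moments as a practical substitute. They proved it nearly optimal for two univariate Gaussians of equal variance, and found that it works well on restricted Boltzmann machines (RBMs). For Boltzmann machines themselves, their work leaves open how small the cost can be and which features of the target determine it.

One might expect the answer to be as hard as inference. The Fisher metric is a covariance matrix of the model, and a competing path may pass through critical points, spin glasses, or machines that encode circuits.

In this paper, we show that the answer is combinatorial when transitions are perfect and the initial distribution is uniform. Up to logarithms of the degree, the optimal cost depends only on the graph and on the size of the parameters at each unit, truncated at one. The main work is a lower bound that converts any path into a cheap cover of the graph. We also give an approximation algorithm for the covering problem, and compare the two standard paths with the optimum.

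## 2. Annealing Boltzmann Machines

Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. For $x\in\{-1,1\}^V$ and $a\in V\cup E$, write $x_a=\prod_{v\in a}x_v$, treating a vertex as a singleton. The Boltzmann machines on $G$ form the exponential family $\mathcal P$ of distributions
$$p_\theta(x)\propto\exp\Big(\sum_a\theta_ax_a\Big),$$
with moments $s_a(\theta)=\mathbb E_\theta[x_a]$. The uniform distribution is $p_0$. Hidden units, if any, are part of $x$.

A *path* $\gamma$ is a piecewise $C^1$ curve $\theta(t)$, $0\le t\le1$, with no bound on the size of its parameters. Its speed, length and cost are
$$\sigma(t)=\Big(\operatorname{var}_{\theta(t)}\sum_a\dot\theta_ax_a\Big)^{1/2},\qquad \ell(\gamma)=\int_0^1\sigma\,dt,\qquad \mathcal F(\gamma)=\frac12\int_0^1\sigma^2dt .$$
If every transition returns an independent exact sample, the log weight of $K$-step AIS has bias $\mathcal F(\gamma)/K+o(1/K)$ (Grosse et al., 2013, Theorem 1). Let $d_F(p,q)$ be the infimum of the lengths of paths from $p$ to $q$. Constant speed is the best schedule, so the optimal cost of reaching $p_\theta$ is
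$$\mathcal F^*(\theta)=\tfrac12d_F(p_0,p_\theta)^2 .$$

The geometric path $\gamma_{GA}$ interpolates parameters linearly, and the moment path $\gamma_{MA}$ interpolates moments linearly. Between $\theta'$ and $\theta$ they satisfy (Grosse et al., 2013, Theorem 2)
$$\mathcal F(\gamma_{GA})=\mathcal F(\gamma_{MA})=\tfrac12(\theta-\theta')^T\big(s(\theta)-s(\theta')\big).\tag{1}$$

Much earlier work fixes the geometric path and optimizes the schedule (Štefankovič et al., 2009; Kolmogorov, 2018; Guo et al., 2026). Other work leaves the model family (Masrani et al., 2021; Chehab et al., 2023). Sharon & Kuhnle (2026) compare moment paths with geodesics in several exponential families.

The closest published work we know of is in thermodynamics, where $\mathcal F$ measures dissipation. Rolandi et al. (2023) study the erasure of $n$ independent spins on particular architectures. They achieve cost $O(1)$ on a star and $O(n^{2/d})$ on a $d$-dimensional pyramid, by letting some spins switch others. Our upper bound builds on that idea.

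## 3. Analyzing Optimal Paths

Define the *weight* of a vertex by
$$w_v=\min(1,|\theta|_v),\qquad |\theta|_v=\Big(\sum_{a\ni v}\theta_a^2\Big)^{1/2}.$$
A *patch* is a pair $(S,r)$, where $S\subseteq V$ is nonempty and connected and $r\ge0$. It *covers* the set $B(S,r)$ of vertices within graph distance $r$ of $S$. Its *price* is $|S|+r^2$. Set
$$W(\theta)=\min\Big\{\sum_i\big(|S_i|+r_i^2\big)+\sum_{v\text{ uncovered}}w_v^2\Big\},\tag{2}$$
where the minimum is over finite, possibly empty, families of patches. Integer radii suffice.

Throughout, $L=\lceil\log_2(\Delta+2)\rceil$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Theorem 1.** *For every graph $G$ and every Boltzmann machine $p_\theta$ on $G$, the optimal cost of a path in $\mathcal P$ from the uniform distribution to $p_\theta$ satisfies*
$$\frac{c}{L^2}\,W(\theta)\le\mathcal F^*(\theta)\le CL^2\,W(\theta).$$
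(Proved in the appendix.)

For bounded degree, this determines the optimal cost of every target up to a constant factor. Signs, frustration and phase transitions affect only that constant.

The terms of (2) correspond to three operations. Parameters can be turned on directly, at cost $w_v^2$ per unit. A connected set $S$ can be frozen at cost $|S|$. A frozen set can then capture $r$ successive layers of neighbors at cost $r^2$, however large the layers are. The lower bound says that no other strategy gains more than the stated factor.

The lower bound also applies to finite sequences. Take any $K$-step sequence in $\mathcal P$ from $p_0$ to $p_\theta$, and let $J$ be the sum of the symmetrized KL divergences of its steps. Thus $J$ is the forward bias plus the reverse bias of AIS with perfect transitions. Joining consecutive distributions geometrically, (1) and Cauchy–Schwarz give $KJ\ge2\mathcal F^*(\theta)$.

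## 4. Covering by Patches

### 4.1. Freezing and Switching

It is convenient to work in the closure $\overline{\mathcal P}$ of $\mathcal P$ in the probability simplex.

**Lemma 1.** *The distance $d_F$ extends continuously to $\overline{\mathcal P}$. Let $q\in\overline{\mathcal P}$, and let $f$ be an affine combination of the $x_a$. Then the tilts $q_\lambda\propto qe^{\lambda f}$ lie in $\overline{\mathcal P}$, and for $-\infty\le\lambda_0\le\lambda_1\le\infty$,*
$$d_F(q_{\lambda_0},q_{\lambda_1})\le\int_{\lambda_0}^{\lambda_1}(\operatorname{var}_{q_\lambda}f)^{1/2}d\lambda .$$

*Proof.* Let $p,p'\in\mathcal P$ tend to a common limit. The geometric path $p_t$ between them tends to that limit uniformly in $t$. Its speed is at most $2\sum_x|\partial_t\sqrt{p_t(x)}|$. Each $p_t(x)$ is log-concave in $t$, so the total variation of $\sqrt{p_t(x)}$ is at most twice its oscillation. Hence $d_F(p,p')\to0$, which gives the extension. The claims about tilts hold for $q\in\mathcal P$ and finite $\lambda_0,\lambda_1$. They pass to the limit, first in $q$ and then in the endpoints. □

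**Lemma 2.** *Let $p\in\mathcal P$, and let $y$ be a most probable value of $x_S$. Then $d_F\big(p,\,p(\cdot\mid x_S=y)\big)\le4\sqrt{|S|}$.*

*Proof.* Let $m=|S|$, and let $f$ be the Hamming distance from $x_S$ to $y$. The convex function
$$\psi(\lambda)=\log\frac{\mathbb E_p\,e^{-\lambda f}}{p(x_S=y)}$$
satisfies $0\le\psi\le m\log(1+e^{-\lambda})\le me^{-\lambda}$. So $-\psi'(k)\le\psi(k-1)\le me^{1-k}$ for $k\ge1$, while $-\psi'(0)\le m$. By Cauchy–Schwarz,
$$\int_0^\infty\sqrt{\psi''}\,d\lambda\le\sum_{k\ge0}\sqrt{-\psi'(k)}\le4\sqrt m .$$
Apply Lemma 1. □

**Lemma 3.** *Let $p\in\mathcal P$, let $U$ be nonempty and connected, and let $U'=B(U,1)$. Let $y$ and $y'$ be configurations on $U$ and $U'$ with $y'_U=-y$. Then*
$$d_F\big(p(\cdot\mid x_U=y),\ p(\cdot\mid x_{U'}=y')\big)\le\pi .$$

*Proof.* Let $f(x)$ count two kinds of edges:

- edges $uv$ inside $U$ with $x_ux_v\ne y_uy_v$;
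- edges from $u\in U$ to $v\notin U$ with $x_u=-y_u$ and $x_v\ne y'_v$.

Then $f$ is an affine combination of the $x_a$. Since $U$ is connected, $\{f=0\}$ is the disjoint union of $\{x_U=y\}$ and $\{x_{U'}=y'\}$. By Lemma 1, $p(\cdot\mid f=0)\in\overline{\mathcal P}$. Tilting it by one spin of $U$ runs through all mixtures of the two conditional distributions. This curve has length $\int_0^1(\beta(1-\beta))^{-1/2}d\beta=\pi$. □

**Theorem 2.** *If a single patch $(S,r)$ covers $G$, then $d_F(p_0,p_\theta)\le8\sqrt{|S|}+2\pi r$ for every $\theta$.*

*Proof.* Starting from $p_\theta$, freeze $S$ at a most probable configuration. Apply Lemma 3 $\lfloor r\rfloor$ times to reach a point mass. Under $p_0$ every configuration is most probable, so the same sequence of configurations leads from $p_0$ to the same point mass. □

### 4.2. Approximately Optimal Covers

**Theorem 3.** *Given $G$ and rational $\theta$, a family of patches with value $O(\log(n+1))\,W(\theta)$ in (2) can be found in deterministic polynomial time. Hence $\mathcal F^*(\theta)$ can be approximated within a factor $O(L^4\log(n+1))$ in polynomial time.*

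*Proof.* If $\sum_vw_v^2\le1$, the empty family is optimal. Otherwise $W\ge1$, so rounding each $w_v^2$ up to a multiple of $1/n$ at most doubles $W$. Place $nw_v^2$ tokens at $v$. We now have a weighted set cover problem on at most $n^2$ tokens. Its sets are the patches, together with the single tokens at price $1/n$. By the greedy analysis of Chvátal (1979), it suffices at each step to find a patch whose price per remaining token is within a constant factor of the best. At the loss of a factor two, we may assume $1\le r\le n$.

For each such integer $r$, work on a copy of the remaining tokens. Repeatedly choose a center whose ball of radius $2r$ holds the most tokens, remove them, and record their number as that center's *prize*.

Compare this with any patch $(S,r)$. A tour of a spanning tree of $S$ gives $k\le2|S|/r+1$ *reference balls* of radius $2r$, centered in $S$, that cover $B(S,r)$. Whenever a chosen ball takes a token from a reference ball that is still unmatched, match its center with one such ball.

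Each token of a reference ball is either taken by a matched center, or is still present when that ball is matched. By the greedy choice, the tokens of the second kind number at most the partner's prize. So the matched centers carry at least half as many tokens as the patch. Each lies within distance $4r$ of $S$, so they lie on a tree with at most $9|S|+4r$ vertices.

Garg (2005) gives a polynomial-time 2-approximation for the cheapest tree spanning a prescribed number of vertices, with nonnegative edge costs. Give the edges of $G$ unit cost, and attach $n+1$ leaves at cost zero per unit of prize. Asking for $(n+1)q$ vertices then approximates the smallest tree with prize at least $q$. Try every $r$ and $q$, and turn each resulting tree $T$ into the patch $(T,2r)$. One of these covers at least half as many tokens as $(S,r)$, at price at most $18(|S|+r^2)$.

The last assertion follows from Theorem 1. □

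The algorithm returns a cover and an estimate of the cost. Turning the cover into a scheduled path still requires information about the target, such as the configuration in Lemma 2.

## 5. Consequences

### 5.1. Layered Machines and Lattices

**RBMs.** One patch of radius two around a single unit covers a complete bipartite graph. By Theorem 2, every fully connected RBM has $\mathcal F^*\le(8+4\pi)^2/2<212$, whatever its size and weights.

**Deep Boltzmann machines.** Suppose there are at least two layers, and consecutive layers are fully connected. A patch of price $P$ meets at most $2P$ layers, and any layer can be covered at price five. Therefore
$$W(\theta)\asymp\sum_{\text{layers }j}\min\Big(1,\sum_{v\in\text{layer }j}w_v^2\Big).$$
Up to logarithms of the width, the optimal cost counts the layers that carry appreciable weight.

**Lattices.** Let $G$ be a cube in $\mathbb Z^d$ with $d$ fixed, and suppose $w_v\asymp\alpha$ for all $v$. Then
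$$\mathcal F^*(\theta)\asymp\min\big(\alpha^2n,\ n^{2/(d+1)}\big).\tag{3}$$
For the upper bound, use either no patch or a grid of axis-parallel lines at spacing about $n^{1/(d+1)}$. For the lower bound, the reference balls above show that a patch with $r\ge1$ covers $O(|S|r^{d-1}+r^d)$ vertices. So patches of total price $P$ cover $O(P^{(d+1)/2})$ vertices. Either $P\gtrsim n^{2/(d+1)}$, or half the vertices are uncovered.

### 5.2. Geometric Averages, Moment Averages and Mixing

Say that $p$ has *relaxation time at most $\tau$ sweeps* under Gibbs sampling if, for all $f$,
$$\operatorname{var}_pf\le\tau\sum_v\mathbb E_p\operatorname{var}(f\mid x_{V\setminus v}).$$

**Theorem 4.** *Suppose $|\theta_a|\le M$ for all $a$, and let constants depend on $M$ and $\Delta$. For paths from $p_0$ to $p_\theta$:*

1. *Both $\gamma_{GA}$ and $\gamma_{MA}$ have cost $\Theta(\|\theta\|_2^2)$, under the linear schedule and under the optimal schedule.*
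2. *A path whose distributions all have relaxation time at most $\tau$ sweeps has cost at least $c\|\theta\|_2^2/\tau$.*

(Proved in the appendix.)

For the square-lattice Ising model at any fixed nonzero coupling, moment averaging therefore costs $\Theta(n)$, while the optimum is $\Theta(n^{2/3})$. Any path achieving the optimal order must somewhere have relaxation time $\Omega(n^{1/3})$ sweeps.

## 6. Conclusion

Under perfect transitions, we characterized the optimal cost of annealing from uniform to any Boltzmann machine within its own family. The characterization is tight up to constants for bounded degree and up to logarithms of the degree in general, and it can be approximated efficiently. We do not know the best dependence on the degree, and we have not treated other initial distributions. The short paths constructed here should not be read as faster Gibbs-based estimators. For bounded degrees and weights, Theorem 4 shows that any large gain in $\mathcal F$ over moment averaging is paid for in relaxation time.

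## References

Chatterjee, S. Estimation in spin glasses: a first step. *Annals of Statistics*, 35, 2007.

Chehab, O., Hyvärinen, A., and Risteski, A. Provable benefits of annealing for estimating normalizing constants. arXiv:2310.03902, 2023.

Chvátal, V. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

Edwards, R. G. and Sokal, A. D. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

Fröhlich, J. and Spencer, T. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. *Communications in Mathematical Physics*, 84, 1982.

Garg, N. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. In *STOC*, 2005.

Gelman, A. and Meng, X.-L. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 13, 1998.

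Goemans, M. X. and Williamson, D. P. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

Grosse, R., Maddison, C., and Salakhutdinov, R. Annealing between distributions by averaging moments. In *NIPS*, 2013.

Guo, H., Liu, H., Yang, X., Yin, Y., and Zhang, Y. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

Kolmogorov, V. A faster approximation algorithm for the Gibbs partition function. In *COLT*, 2018.

Masrani, V., Brekelmans, R., Bui, T., Nielsen, F., Galstyan, A., Ver Steeg, G., and Wood, F. q-Paths: generalizing the geometric annealing path using power means. In *UAI*, 2021.

Neal, R. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

Newman, C. M. Disordered Ising systems and random cluster representations. In *Probability and Phase Transition*. Kluwer, 1994.

Rolandi, A., Abiuso, P., and Perarnau-Llobet, M. Collective advantages in finite-time thermodynamics. arXiv:2306.16534, 2023.

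Sharon, G. and Kuhnle, A. How inefficient is natural gradient descent? arXiv:2610.07228, 2026.

Štefankovič, D., Vempala, S., and Vigoda, E. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 56, 2009.

van den Berg, J. and Maes, C. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22, 1994.

## Appendix

### Lemmas for Theorem 1

Write
$$h_v=\theta_v+\sum_{u\sim v}\theta_{uv}x_u,\qquad m_v=\tanh h_v=\mathbb E[x_v\mid x_{V\setminus v}].$$
For a function $f$ of the spins, $\|f\|$ is its $L^2(p_\theta)$ norm. The *depth* of $v$ in a patch $(S,r)$ is $r-\operatorname{dist}(v,S)$.

**Lemma 4.** *Let $(S,r)$ and $(S',r')$ be patches with $r\ge r'$, whose covered sets are at finite distance $g$. There is a patch of radius $r$ in which every vertex is at least as deep as in either of them. Its price exceeds the sum of their prices by at most $g+2r'-r'^2$.*

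*Proof.* Join $S$ to $S'$ by a shortest path, which has at most $r+r'+g$ edges. From the connected union, delete $\lfloor r-r'\rfloor$ vertices outside $S$, or all of them if there are fewer. Always delete a vertex farthest from $S$ within the current set, so that the set stays connected.

The result $S''$ contains $S$ and has at most $|S|+|S'|+2r'+g$ vertices. Each deleted vertex is joined to $S''$ through deleted vertices, so it lies within distance $r-r'$ of $S''$. Hence $(S'',r)$ has the required properties. □

The next estimate is in the spirit of the pseudolikelihood bounds of Chatterjee (2007).

**Lemma 5.** *Let $R\subseteq V$, and suppose the matrix $(|\theta_{uv}|)_{u,v\in R}$ has operator norm at most one. For $v\in R$, let $\varphi_v$ be a function of the neighbors of $v$ with $|\varphi_v|\le\alpha_v$. Suppose that flipping $x_u$ changes $\varphi_v$ by at most $2c_{vu}$, where $\sum_uc_{vu}^2\le\alpha_v^2$. Then*
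$$\Big\|\sum_{v\in R}(x_v-m_v)\varphi_v\Big\|^2\le C\sum_{v\in R}\alpha_v^2 .$$

*Proof.* Put $g_v=(x_v-m_v)\varphi_v$. It has mean zero given $x_{V\setminus v}$, and $\|g_v\|\le\alpha_v$. If $u\ne v$ are not adjacent, then $g_u$ does not depend on $x_v$, so $\mathbb E[g_ug_v]=0$.

If $u\sim v$, condition on all other spins. Then
$$p(x_u,x_v)(x_u-m_u)(x_v-m_v)=4x_ux_v\,p(x_u,x_v)\,p(-x_u\mid x_v)\,p(-x_v\mid x_u).$$
If $\theta_{uv}$ were zero, this would equal $\kappa x_ux_v$ for a constant $0\le\kappa\le1/4$. Restoring $\theta_{uv}$ changes each of the three probabilities by a factor within $e^{\pm2|\theta_{uv}|}$, and $|\theta_{uv}|\le1$.

Under the conditioning, $\varphi_u$ depends only on $x_v$, and $\varphi_v$ only on $x_u$. Summing over the four configurations gives
$$|\mathbb E[g_ug_v]|\le c_{uv}c_{vu}+e^6|\theta_{uv}|\alpha_u\alpha_v .$$
Summing over pairs proves the lemma with $C=2+e^6$. □

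Fix an absolute constant $0<\varepsilon\le1/12$, small enough for part (b) below. Call $v$ *quiet* for $\theta$ if $\sum_{u\in B(v,1)}|\theta|_u^2\le\varepsilon^2$. Let $\delta_v$ be the total variation distance between the law of $x_{B(v,1)}$ and the uniform law.

**Lemma 6.**

*(a) If every vertex of $B(v,L)$ is quiet, then $\|b_0+\sum_{u\sim v}b_ux_u\|\le C\|b\|_2$ for all real coefficients $b$.*

*(b) If every vertex of $B(v,L+1)$ is quiet, then $\delta_v\le1/48$.*

*Proof.* (a) For any vertex $v$, let $A(v)$ be the best constant in this inequality. Always $A(v)\le\sqrt{\Delta+1}$.

Suppose $v$ is quiet, and write $x_u=(x_u-m_u)+m_u$. The coupling matrix on the neighbors of $v$ has Frobenius norm at most $\varepsilon$, so Lemma 5 applies with $\varphi_u=b_u$. Also $\|m_u\|\le\|h_u\|\le A(u)|\theta|_u$. Cauchy–Schwarz gives
$$A(v)\le C+\varepsilon\max_{u\sim v}A(u).$$
Iterating $L$ times gives $A(v)\le2C+2^{-L}\sqrt{\Delta+1}\le2C+1$. This bound does not depend on $\varepsilon$.

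(b) Use the chain rule and the fact that conditioning reduces entropy. They show that the KL divergence of $x_{B(v,1)}$ from uniform is at most
$$\sum_{u\in B(v,1)}\mathbb E\,\mathrm D_{\rm KL}\big(p(x_u\mid x_{V\setminus u})\,\|\,\text{uniform}\big)\le\sum_{u\in B(v,1)}\|m_u\|^2\le C\varepsilon^2 .$$
The last step uses (a). Pinsker's inequality finishes the proof. □

We also need a bond version of disagreement percolation (van den Berg & Maes, 1994; Newman, 1994).

**Lemma 7.** *Let $D\subseteq A\subseteq V$ and $Y\subseteq V\setminus A$. Condition $p_\theta$ on either of two configurations of $A$ that agree outside $D$. Open each edge $a$ independently with probability $q_a=1-e^{-2|\theta_a|}\le2|\theta_a|$. The total variation distance between the two laws of $x_Y$ is at most the probability of an open path from $D$ to $Y$ that meets $A$ only at its first vertex.*

*Proof.* Absorb the edges from $A\setminus D$ into the biases, and ignore edges inside $A$. Following Edwards & Sokal (1988), write each remaining edge factor, up to a constant, as $(1-q_a)+q_a\mathbf 1\{\theta_ax_a\ge0\}$. This introduces a bond on each edge. Given any other bonds, it is open with probability at most $q_a$. If it is closed, the interaction is removed.

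Explore the independent percolation cluster of $D$ one edge at a time. Use the same uniform random variable to reveal that edge's bond in both conditioned models, so that a closed percolation edge is closed in both. When the exploration ends, every edge leaving the cluster is closed. The spins outside the cluster then have the same conditional law in both models, and can be coupled to agree. □

### Proof of Theorem 1 from Section 3: upper bound

Start with an optimal family in (2), and modify it in three stages.

1. While some ball $B(v,1)$ contains uncovered vertices with $\sum w_u^2>\varepsilon^2$, add the patch $(\{v\},1)$. This adds at most $W/\varepsilon^2$ patches.
2. Increase every radius by $L+1$.
3. While two covered sets are at distance at most one, merge their patches by Lemma 4. Each merge adds at most two to the price.

The final patches have total price at most $CL^2W$. Their covered sets $D_i$ are disjoint and mutually nonadjacent. Let $A=\bigcup_iD_i$. If $v\notin A$, then $B(v,L+1)$ was uncovered after the first stage. So every vertex of $B(v,L)$ is quiet, and $w_v=|\theta|_v$.

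Let $\theta'$ keep the parameters $\theta_a$ with $a\subseteq A$, and set the rest to zero. Then $p_{\theta'}$ is a product of machines on the $D_i$ and of uniform spins. Costs add over independent factors. Applying Theorem 2 to the graph induced on each $D_i$ gives $\mathcal F^*(\theta')\le CL^2W$.

Now follow the geometric path from $\theta'$ to $\theta$. Assign each $a\not\subseteq A$ to one vertex $v\in a\setminus A$. Let $f_v$ be the sum of $\theta_ax_{a\setminus v}$ over the indices assigned to $v$. Under $p_{\theta'}$, the product $x_vf_v$ has mean zero. By (1) and Lemma 6(a),
$$d_F(p_{\theta'},p_\theta)^2\le\sum_{v\notin A}\mathbb E_\theta[m_vf_v]\le\sum_{v\notin A}\|h_v\|\,\|f_v\|\le C\sum_{v\notin A}w_v^2\le CW .$$
The triangle inequality completes the proof. □

### Proof of Theorem 1 from Section 3: lower bound

Fix a path $\theta(t)$ from $0$ to $\theta$, with speed $\sigma$ and length $\ell$. We construct a family of patches with value at most $CL^2\ell^2$.

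Put $H=\sum_a\dot\theta_ax_a$. Then $\operatorname{var}H=\sigma^2$, and $\frac d{dt}\mathbb E f=\operatorname{cov}(f,H)$ for every fixed function $f$.

#### Step 1: Changes at active vertices cost length

Every vertex starts *active*. It stops permanently at the first time $\tau_v$ at which
$$\delta_v(t)=\frac1{24}\qquad\text{or}\qquad\sum_{u\in B(v,1)}z_u(t)^2=1,$$
where
$$z_u(t)=\int_0^{\min(t,\tau_u)}|\dot\theta|_u\,dt' .$$
These quantities are defined by running time forward through at most $n$ stops. Set $\tau_v=\infty$ if $v$ never stops, and write $z_v=z_v(1)$. For $t\le\tau_v$ we have $|\theta(t)|_v\le z_v(t)$. We claim that
$$\sum_vz_v^2\le C\ell^2 .\tag{4}$$

Let $R$ be the active set at time $t$. For $v\in R$, Cauchy–Schwarz gives $\sum_u|\theta_{uv}(t)|z_u(t)\le z_v(t)$. Rows with $z_v(t)=0$ vanish. By the Schur test, $(|\theta_{uv}(t)|)_{u,v\in R}$ has norm at most one.

Let $\alpha_v=|\dot\theta|_v$, and let $\varphi_v$ be $\dot h_v$ truncated to $[-\alpha_v,\alpha_v]$. By Lemma 5, with $c_{vu}=|\dot\theta_{uv}|$, the centered function $g=\sum_{v\in R}(x_v-m_v)\varphi_v$ satisfies $\|g\|^2\le C\sum_R\alpha_v^2$.

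Since $H-x_v\dot h_v$ does not depend on $x_v$,
$$\operatorname{cov}(H,g)=\sum_{v\in R}\mathbb E\big[(1-m_v^2)\dot h_v\varphi_v\big]\ge\sum_{v\in R}\alpha_v^2\,\mathbb E\big[\min(\xi_v^2,1)-|m_v|\big].$$
Here $\xi_v=\dot h_v/\alpha_v$, and terms with $\alpha_v=0$ are omitted.

Under the uniform law, $\mathbb E\xi_v^2=1$ and $\mathbb E\xi_v^4\le3$. Since $\min(\xi^2,1)\ge\xi^2-\xi^4/4$, the uniform mean of $\min(\xi_v^2,1)$ is at least $1/4$. Its actual mean is therefore at least $1/4-\delta_v$. Also
$$\mathbb E|m_v|=\mathbb E[x_v\operatorname{sign}m_v]\le2\delta_v,$$
because $x_v\operatorname{sign}m_v$ has uniform mean zero. Thus $\operatorname{cov}(H,g)\ge\frac18\sum_R\alpha_v^2$.

Cauchy–Schwarz now gives $\sum_{v\in R}|\dot\theta|_v^2\le C\sigma^2$. Minkowski's integral inequality yields (4).

#### Step 2: Growing patches along the path

The following process borrows scale-dependent separation from Fröhlich & Spencer (1982), and growing and merging regions from Goemans & Williamson (1995).

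Call $v$ *heavy* if $\sum_{u\in B(v,1)}z_u^2>\varepsilon^2$. Choose a maximal set of heavy vertices whose unit balls are disjoint, and call them *seeds*. By (4), there are at most $C\ell^2$ seeds. Every heavy vertex is within distance two of a seed. At time zero, place a patch $(\{v\},2L+6)$ at each seed $v$.

Let $D_i$ be the set covered by patch $i$, let $\partial D_i$ be its outer vertex boundary, and put $g_{ij}=\operatorname{dist}(D_i,D_j)$. The patches evolve by three rules, listed in order of priority. The first two act instantaneously.

- **Merge.** Suppose $j_0,\dots,j_s$ are distinct patches, $s\ge1$, none has larger radius than $j_0$, and
$$\sum_{k=1}^sg_{j_{k-1}j_k}\le\sum_{k=1}^sr_{j_k}.$$
Merge $j_1,\dots,j_s$ into $j_0$, in that order, by Lemma 4.
- **Inflate.** If $\sum_{u\in\partial D_i}z_u^2>r_i$, increase $r_i$ by one.
- **Grow.** Otherwise let $\dot r_i=\Lambda\rho_i$ for every $i$, where $\Lambda=48(L+2)$ and
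$$\rho_i=\max\{\operatorname{cov}(f,H):\ f\text{ depends only on }x_{D_i},\ |f|\le1\}.$$

Every merge reduces the number of patches. Every inflation, and every other change in a set $D_i$, covers a new vertex. So there are finitely many such events, and the process is well defined.

Radii are always at least $2L+6$. Whenever no merge applies, all gaps $g_{ij}$ therefore exceed $2L+6$.

#### Step 3: Stopped vertices are covered

Define the depth of a vertex as its largest depth in any patch. It never decreases with time, and it differs by at most one between neighbors. We show, by induction on the stopping times, that $v$ has depth at least $L+3$ when it stops.

If $B(v,L+1)$ contains a heavy vertex, then $v$ is within distance $L+3$ of a seed. The claim then holds from the start.

Otherwise $v$ is not heavy, so it stops because $\delta_v(\tau_v)=1/24$. Let $t_0$ be the first stopping time in $B(v,L+2)$. Throughout that ball, $|\theta(t_0)|_u\le z_u$. So every vertex of $B(v,L+1)$ is quiet for $\theta(t_0)$, and Lemma 6(b) gives $\delta_v(t_0)\le1/48$. In particular, $t_0<\tau_v$.

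By induction, the vertex that stops at $t_0$ has depth at least $L+3$. So $v$ has depth at least one from then on, and $B(v,1)$ lies in the set $D_i$ containing $v$. It follows that $|\dot\delta_v|\le\rho_i$ almost everywhere. Between $t_0$ and $\tau_v$, the depth of $v$ thus gains at least $\Lambda/48=L+2$. This proves the claim.

Hence every uncovered vertex $v$ is active and not heavy. By Cauchy–Schwarz, it satisfies
$$\sum_{u\sim v}|\theta_{uv}(t)|\le\sqrt\Delta\,z_v,\qquad\sum_{u\sim v}|\theta_{uv}(t)|\,z_u\le\varepsilon z_v .\tag{5}$$

#### Step 4: Distinct patches cannot share their cost

Fix a time at which the patches are growing. We show that, for any functions $f_i$ of $x_{D_i}$ with $|f_i|\le1$,
$$\operatorname{var}\Big(\sum_ir_if_i\Big)\le4\sum_ir_i^2 .\tag{6}$$

A *link* from $i$ to $j\ne i$ is a self-avoiding path from $D_i$ to $D_j$ whose interior is uncovered. Its weight is the product of $2|\theta_a(t)|$ over its edges. Let $P_{ij}$ be the total weight of these links. Put $Q_{ij}=e^{g_{ij}}P_{ij}$, with $Q_{ij}=0$ if there are no links.

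Consider the links with $m$ edges that leave $D_i$, and sum their weights from the far end. Use the first bound in (5) for the two end edges, and the second for the $m-2$ interior edges. The total is at most
$$2^m\Delta\,\varepsilon^{m-2}\sum_{u\in\partial D_i}z_u^2\le2^m\Delta\,\varepsilon^{m-2}r_i,$$
since no inflation applies. A link to $j$ has $m\ge g_{ij}\ge2L+6$. Using $2e\varepsilon\le1/2$ and $4^L\ge(\Delta+2)^2\ge8\Delta$, we get
$$\sum_jQ_{ij}\le r_i\Delta\sum_{m\ge2L+6}(2e)^m\varepsilon^{m-2}\le r_i\,\frac{e^2\Delta}{2\cdot4^L}\le\frac{r_i}2 .\tag{7}$$

Number the patches by decreasing radius. Condition on the spins of $D_1,\dots,D_k$, and then change those of $D_k$. For $i>k$, let $T_{ki}$ be the largest possible resulting change, in total variation, in the law of $x_{D_i}$.

Apply Lemma 7. Given an open path from $D_k$ to $D_i$, contract each patch to a point and erase loops. This produces distinct patches $k=j_0,j_1,\dots,j_s=i$, with $j_1,\dots,j_s>k$, joined by edge-disjoint open links. A union bound gives
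$$T_{ki}\le\sum\prod_{l=1}^sP_{j_{l-1}j_l},$$
where the sum is over such sequences.

Because no merge applies, each sequence satisfies
$$\prod_{l=1}^sr_{j_l}\le\exp\sum_{l=1}^sr_{j_l}\le\exp\sum_{l=1}^sg_{j_{l-1}j_l}.$$
Consequently,
$$r_{j_s}\prod_{l=1}^sP_{j_{l-1}j_l}\le Q_{j_0j_1}\prod_{l=1}^{s-1}\frac{Q_{j_lj_{l+1}}}{r_{j_l}} .$$
By (7), the right side sums to at most $2^{-s}r_k$ over all sequences with $s$ steps. Therefore $\sum_{i>k}r_iT_{ki}\le r_k$.

Now reveal the patches in order. As $x_{D_k}$ varies, the conditional mean of $\sum_ir_if_i$ stays in an interval of length at most
$$2r_k+2\sum_{i>k}r_iT_{ki}\le4r_k .$$
The $k$th martingale increment thus has variance at most $4r_k^2$. This proves (6).

#### Step 5: The price of the cover

Let $\Psi(t)^2$ be the total price of the patches, and let $\Psi_*$ be the largest value of $\Psi$ during the process. The initial price is at most $CL^2\ell^2$. It changes as follows.

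- A merge increases the price by at most $\sum_{k=1}^s(3r_{j_k}-r_{j_k}^2)\le0$, by Lemma 4.
- An inflation adds $2r_i+1\le3\sum_{u\in\partial D_i}z_u^2$. These boundary vertices are being covered for the first time. By (4), all inflations together add at most $C\ell^2$.
- During growth, apply (6) to functions attaining the maxima $\rho_i$. This gives $\sum_ir_i\rho_i\le2\sigma\Psi$, and hence $\frac d{dt}\Psi^2\le4\Lambda\sigma\Psi$.

Altogether,
$$\Psi_*^2\le CL^2\ell^2+4\Lambda\ell\,\Psi_*,$$
so $\Psi_*\le CL\ell$. Every vertex uncovered at time one is active, so it has $w_v\le z_v$. Therefore
$$W(\theta)\le\Psi_*^2+\sum_vz_v^2\le CL^2\ell^2 .$$
Taking the infimum over paths proves the lower bound. □

### Proof of Theorem 4 from Section 5.2

Constants here depend on $M$ and $\Delta$. Assume $\theta\ne0$, and write $s=s(\theta)$.

**Geometric averages.** Consider any machine with parameters bounded by $M$, and any function $f=\sum_ab_ax_a$. For an independent set $I$, conditioning on the spins outside $I$ gives
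$$\operatorname{var}f\ge\sum_{v\in I}\mathbb E\Big[(1-m_v^2)\Big(\sum_{a\ni v}b_ax_{a\setminus v}\Big)^2\Big]\ge c\sum_{v\in I}|b|_v^2 .$$
The last step holds because $1-m_v^2$ and the probabilities of all configurations on $B(v,1)$ are bounded below. Averaging over the classes of a $(\Delta+1)$-coloring gives $\operatorname{var}f\ge c\|b\|_2^2$.

It follows that $\ell(\gamma_{GA})\ge c\|\theta\|_2$. By (1), $\theta^Ts\ge c\|\theta\|_2^2$. Conversely, $|s_a|\le\mathbb E|m_v|\le C|\theta|_v$ for $v\in a$. Thus $\|s\|_2\asymp\|\theta\|_2$, and both linear schedules cost $\Theta(\|\theta\|_2^2)$.

**Paths with bounded relaxation time.** Let $f=\sum_as_ax_a/\|s\|_2$. Along any path to $p_\theta$, the mean of $f$ rises from $0$ to $\|s\|_2$, at rate at most $\sigma(\operatorname{var}f)^{1/2}$. The relaxation time bound gives $\operatorname{var}f\le2(\Delta+1)\tau$. Hence $\ell^2\ge c\|\theta\|_2^2/\tau$, which proves part 2.

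**Moment averages.** Let $\eta(\beta)$ be the parameters with moments $\beta s$. Under any parameters $\eta$, every nonconstant monomial has mean $O(\|\eta\|_\infty)$. Expanding $s_a(\eta)=\mathbb E[x_{a\setminus v}\tanh h_v]$ therefore gives
$$s_a(\eta)=\eta_a+O(\|\eta\|_\infty^2).$$
Since $\eta(0)=0$ and $\|s\|_\infty\le1$, continuity gives $\|\eta(\beta)\|_\infty\le2\beta$ for $\beta\le\beta_0$, where $\beta_0>0$ depends only on $\Delta$.

For small enough $\beta_0$, Lemma 7 and a count of paths give
$$|\operatorname{cov}(x_a,x_{a'})|\le C(2\Delta+2)^{-\operatorname{dist}(a,a')}$$
on this segment. The covariance matrix then has bounded row sums, so the function $f$ above has $\operatorname{var}f\le C$. Its mean changes by $\beta_0\|s\|_2$ along the segment. Therefore $\ell(\gamma_{MA})\ge c\|\theta\|_2$, which completes part 1. □
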